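\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}^1}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Int}{Int}
\newcommand{\sk}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{On local minimizers in the horseshoe problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be a closed convex curve with radius of curvature at least $R$, and let $0<r<R$. We study local minimizers of length among connected sets that pass within distance $r$ of every point of $M$. For $R>5r$, Cherkashin and Teplitskaya showed that a set which cannot be shortened by changes of small diameter is either a horseshoe or longer than the optimum by at least $(R-5r)/2$.

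We prove that this gap is at least $\sqrt3R-Cr$ with an absolute constant $C$. For circles with $R/r$ large we construct a local minimizer attaining the bound up to $O(r)$, so $\sqrt3$ is sharp. We also prove that for circles with $R/r$ large every local minimizer in the Hausdorff metric is a global one.
\end{abstract}

\maketitle

\section{Preliminaries}

\subsection{Introduction}
Fix a compact set $M\subset\R^2$ and a number $r>0$. A set $\Sigma$ \emph{covers} a point $Q$ if $\dist(Q,\Sigma)\le r$. We call $\Sigma$ \emph{admissible} if it is compact and connected, has finite length $\H(\Sigma)$, and satisfies
\[
F_M(\Sigma):=\max_{Q\in M}\dist(Q,\Sigma)\le r .
\]
A shortest admissible set is a (maximal distance) \emph{minimizer}. The problem goes back to Miranda, Paolini and Stepanov~\cite{MPS,PS}. There are two natural local versions of minimality.

\begin{definition}
An admissible set $\Sigma$ is a \emph{local minimizer} if, for some $\varepsilon>0$, no admissible $\Sigma'$ with $\diam(\Sigma\triangle\Sigma')\le\varepsilon$ is shorter than $\Sigma$. It is a \emph{Hausdorff local minimizer} if, for some $\varepsilon>0$, no admissible set within Hausdorff distance $\varepsilon$ of $\Sigma$ is shorter than $\Sigma$.

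A point $x\in\Sigma$ is \emph{energetic} if there is no $\varepsilon>0$ for which $\Sigma\setminus B_\varepsilon(x)$ covers $M$.
\end{definition}

Cherkashin and Teplitskaya~\cite[Theorem~2.2]{CT} proved that if $M$ is a closed convex curve with minimal radius of curvature $R>5r$, then every minimizer is a \emph{horseshoe}: an arc parallel to $M$, prolonged by two tangent segments. Under the same assumption they showed that a local minimizer which is not a horseshoe is longer than a minimizer by at least $(R-5r)/2$ \cite[Corollary~2.4]{CT}. This is also the bound recorded in the survey~\cite[Corollary~3.6]{survey}. We know of no later improvement, and of no example bounding the gap from above.

We determine how far this statement can be improved when $R/r$ is large. For local minimizers the coefficient $1/2$ can be replaced by $\sqrt3$, and by nothing larger (Theorem~\ref{gap}). For Hausdorff local minimizers of a circle no restriction on the length is needed at all: every one of them is the optimal horseshoe (Theorem~\ref{circle}).

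Several elementary arguments are adapted from~\cite{CT}: the local surgeries, the fact that a component of $\Sigma$ near $M$ has at most two energetic points, and the reconnection of $\Sigma$ by segments of length $2r$. For global minimizers such components were studied further in~\cite{CGST}. We replace the turning estimate of~\cite{CT} by a barrier argument. For the circle we use a local action of the M\"obius group that preserves the covering condition exactly. Averaging the second variation over conformal fields is an idea of Lawson and Simons~\cite{LS}, and conformal maps of a ball were applied to free boundary problems by Fraser and Schoen~\cite{FS}.

Subsections~\ref{reg} and~\ref{not} contain the regularity theorem that we use and the notation. Section~\ref{main} states the results and derives them from a sequence of lemmas, which are proved in Section~\ref{proofs}.

\subsection{Regularity}\label{reg}
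A \emph{regular tripod} is a union of three segments issuing from one point at angles $2\pi/3$.

\begin{theorem}[Teplitskaya~\cite{T}, Gordeev--Teplitskaya~\cite{GT}]\label{regth}
A planar local minimizer of positive length is a finite graph made of simple curves. One, two or three branches issue from each of its points. They have one-sided tangents there, and the angles between these tangents are at least $2\pi/3$. Near a point with three branches the set is a regular tripod.
\end{theorem}

A point with one branch is a \emph{leaf}. A point with two branches whose tangents are not opposite is a \emph{corner}. A point with three branches is a \emph{Steiner point}. These three kinds of points are the \emph{vertices}. Near a non-energetic point a local minimizer is a regular tripod or a segment passing through the point, since otherwise we could cut off an end or take a shortcut.

\subsection{Notation}\label{not}
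We write $B_t(x)$ and $B_t(Z)$ for the open $t$-neighbourhoods of a point and of a set. From now on $M$ is the boundary of a convex body $N$, and its radius of curvature is at least $R$. This means that $N=\overline{B_R(K)}$ for a compact convex set $K$. The \emph{depth} $d(x):=\dist(x,M)$ is concave on $N$. Put $N_r:=\{x\in N: d(x)\ge r\}$ and $M_r:=\partial N_r$.

\emph{Except in Definition~\ref{horse} and Theorems~\ref{gap} and~\ref{circle}, we take $r=1$ and assume that $R$ exceeds a large absolute constant. All constants in $O(\cdot)$ are absolute.}

\begin{itemize}
\item Put $\rho:=R-1$. The set $N\setminus N_1$ is the \emph{collar}. Since $N_1$ is a union of discs of radius $\rho$,
\begin{equation}\label{chord}
\text{a line crossing $M_1$ at an angle $\theta$ meets $\Int N_1$ in length at least $2\rho\sin\theta$.}
\end{equation}

\item For $x\in N\setminus K$ let $p(x)$ be the nearest point of $M$, and let $n(x)=-\nabla d(x)$ be the outer normal at $p(x)$. When $x$ moves with unit speed, $n(x)$ turns with speed at most $1/(R-d(x))$.

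\item We picture $n$ as pointing upwards, and call the clockwise direction \emph{right}. The \emph{inclination} of a unit vector $e$ at $x$ is its polar angle in this picture, so $n$ has inclination $\pi/2$. The \emph{slope} of $e$ is $\arcsin\sk{e}{n(x)}$, and $e$ is \emph{ascending} if its slope is positive. By concavity of $d$, the slope does not decrease along a directed segment.

\item Let $|d|<1$ and let $x$ be at depth $d$ (negative values stand for points outside $N$). In coordinates with $x=(0,-d)$, the nearby part of $M$ is the graph of a function $\eta$ with $\eta(0)=\eta'(0)=0$ and $\eta''=O(1/R)$. The function $s^2+(\eta(s)+d)^2$ has second derivative $2+O(1/R)$. Hence $x$ covers an arc $I(x)$ of $M$, whose interior is $M\cap B_1(x)$. Its left and right ends $Q^-(x)$, $Q^+(x)$ depend continuously on $x$ and lie at distance $(1+O(1/R))\sqrt{1-d^2}$ from $p(x)$. The unit vectors $u^\pm:=Q^\pm(x)-x$ satisfy
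\begin{equation}\label{u}
\sk{u^\pm}{n(x)}=d+O(1/R).
\end{equation}
A point $x\in M_1$ covers only $p(x)$, and a point of $\Int N_1$ covers nothing.
\end{itemize}

\section{Main results}\label{main}

\begin{definition}[\cite{CT}]\label{horse}
A \emph{horseshoe} is a curve $\Sigma$ with $F_M(\Sigma)=r$ that consists of an arc of $M_r$ and two nondegenerate segments, which prolong the arc tangentially at its two ends and terminate at energetic points.
\end{definition}

\begin{theorem}\label{gap}
There are absolute constants $C$ and $R_0$ with the following properties. Let $M$ be a closed convex curve with radius of curvature at least $R>r$, and let $\Sigma_0$ be a minimizer.
\begin{itemize}
\item[(i)] Every local minimizer $\Sigma$ which is not a horseshoe satisfies
\[
\H(\Sigma)-\H(\Sigma_0)\ge\sqrt3R-Cr .
\]
\item[(ii)] If $M$ is a circle of radius $R\ge R_0r$, then some local minimizer $\Sigma^*$ is not a horseshoe and satisfies
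\[
\H(\Sigma^*)-\H(\Sigma_0)\le\sqrt3R+Cr .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{circle}
There is an absolute constant $R_0$ such that, for a circle of radius $R\ge R_0r$, every Hausdorff local minimizer is a horseshoe and a global minimizer. It is unique up to rotation.
\end{theorem}

We do not compute $C$ and $R_0$, so we claim an improvement on~\cite{CT} only for large $R/r$. The set in Theorem~\ref{gap}(ii) is the following one.

\begin{example}\label{ex}
Let $M$ be the circle of radius $R$ with centre $O=(0,-\rho)$. Put
\[
\nu(\varphi):=(\sin\varphi,\cos\varphi),\qquad g:=(1/2,\sqrt3/2),\qquad L:=(0,0)\in M_1,\qquad X:=(1,0).
\]
The ray from $X$ in the direction $g$ meets $M$ at $Q=O+R\nu(\omega)$, where $0<\omega=O(1/R)$. By the intermediate value theorem there is $\chi\in(\omega/2,\omega)$ with
\begin{equation}\label{chi}
\sqrt R\,\sin(\chi-\omega/2)=\sin(\chi/2).
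\end{equation}
Put $W:=Q-g$, $V:=Q-\nu(\chi)$ and $T:=O+\rho\nu(2\chi)$. Let $Y$ be the point with the same ordinate as $V$ on the ray from $X$ in the direction $(1/2,-\sqrt3/2)$. The ray from $Y$ in the direction $-g$ meets $M$ at $Q_1$. Put $E:=Q_1+g$, and let $Q_2$ be the other end of $I(E)$.

The set $\Sigma^*$ consists of the segments $[LX]$, $[XW]$, $[XY]$, $[YV]$, $[VT]$, $[YE]$ and two tails. The first tail runs clockwise along $M_1$ from $T$, leaves $M_1$ along the tangent aimed at $Q_1$, and stops at the point $E_1$ at distance $1$ from $Q_1$. The second tail runs counterclockwise from $L$, is aimed at $Q_2$ in the same way, and stops at $E_2$.

Seen from afar, $\Sigma^*$ is the circle together with one side of an inscribed equilateral triangle.
\end{example}

\subsection{The outline of the proof}
Throughout, $\Sigma$ is a local minimizer. For a connected component $S$ of $\Sigma\setminus N_1$ put $q_S:=M\cap B_1(S)$.

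\begin{definition}
Let $x\in\Sigma$ lie in the collar. The segment $[xQ^+(x)]$ is a \emph{right string} if $B_1(Q^+(x))\cap\Sigma=\emptyset$ and no other point $x'\in\Sigma$ of the collar has $Q^+(x')=Q^+(x)$. \emph{Left strings} are defined with $Q^-$ in place of $Q^+$.

The \emph{force} at a leaf or a corner is $f:=-\sum w$, summed over the unit tangents $w$ of the branches issuing from it.
\end{definition}

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] $\Sigma\subset N$.
\item[(ii)] A component $S$ of $\Sigma\setminus N_1$ carries at most one right and one left string. If it carries a right (left) string, then $q_S$ is an open arc and the string ends at its right (left) end.
\item[(iii)] Near each point of the collar the branches of $\Sigma$ are straight. A leaf or a corner in the collar has a string. If it has two, the angle between them is at most $2\pi/3$. Its force is a nonnegative combination of the directions $u$ of its strings, and $\sk wu\le0$ for each branch direction $w$.
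\item[(iv)] An energetic point of $M_1$ has two branches, tangent to $M_1$ in opposite directions.
\item[(v)] $\Sigma$ has no loops.
\end{itemize}
\end{lemma}

In particular all leaves and corners lie in the collar. The vertices and the energetic points of $M_1$ cut the rest of $\Sigma$ into open segments, whose closures we call \emph{edges}. By (iv), an edge that meets $M_1$ non-tangentially either crosses $M_1$ or ends there at a Steiner point.

\begin{lemma}\label{height}
A vertex of depth less than $1/3$ is a leaf with a single string, and this string prolongs its edge. Every other leaf satisfies $\sk fn\ge1/4$. At all leaves and corners, $\sk fn>0$ and $d>0$.
\end{lemma}

\begin{lemma}\label{descent}
If a component $S$ of $\Sigma\setminus N_1$ contains a corner or a Steiner point, then some edge with an end in $S$ meets $M_1$ non-tangentially. If $\Sigma\cap\Int N_1=\emptyset$, then $\Sigma$ is a horseshoe.
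\end{lemma}

So we must show that once $\Sigma$ enters $\Int N_1$, it has length almost $\sqrt3R$ there.

\begin{lemma}\label{disc}
If $N_1$ contains a Steiner point, then there are at most six edges whose intersections with $\Int N_1$ have total length at least $\sqrt3\rho$.
\end{lemma}

\begin{definition}
A Steiner point in the collar is \emph{upright} if two of its edges leave it with slopes $-\beta_1,-\beta_2\le-3/R$. Then $\beta_1+\beta_2=\pi/3$, and the third edge is ascending. An upright Steiner point is \emph{simple} if its third edge ends at a leaf.
\end{definition}

\begin{lemma}\label{barrier}
Suppose that an edge meets $\Int N_1$ in a nonempty set of length at most $2R$, and that each of its ends is a leaf, a corner or a simple Steiner point. Then it arrives at one of its ends with slope at least $\pi/3$.
\end{lemma}

\begin{lemma}\label{tripod}
If a Steiner point is upright but not simple, then its two descending edges reach $M_1$ within distance $O(1)$.
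\end{lemma}

These statements lead to the central lemma.

\begin{lemma}\label{central}
If $\Sigma$ is not a horseshoe, then there are at most six edges whose intersections with $\Int N_1$ have total length at least $\sqrt3R-O(1)$.
\end{lemma}

\begin{lemma}\label{exlem}
The set $\Sigma^*$ of Example~\ref{ex} is a local minimizer of length $2\pi R+\sqrt3R+O(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{gap}]
(i) For bounded $R/r$ the claim is trivial if $C$ is large. Otherwise remove from $\Sigma$ the open segments given by Lemma~\ref{central}. At most seven continua remain, and together they cover $M$. Discard those that cover nothing. The others cover closed subsets of $M$, and the intersection graph of these subsets is connected because $M$ is. Two continua covering a common point are at distance at most $2$. So adding at most six segments of length at most $2$ gives an admissible set, and $\H(\Sigma_0)\le\H(\Sigma)-\sqrt3R+O(1)$.

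(ii) By \cite[Theorem~2.2]{CT}, $\Sigma_0$ is a horseshoe. Its radial projection to $M_1$ is no longer than $\Sigma_0$, and is an arc omitting length $O(1)$. Hence $\H(\Sigma_0)\ge2\pi R-O(1)$, and Lemma~\ref{exlem} applies.
\end{proof}

For Theorem~\ref{circle} we need two more lemmas. In both, $M$ is the circle of radius $R$ centred at the origin, $\Sigma$ is a local minimizer, and $\LL:=\H(\Sigma)$. Integrals over $\Sigma$ are taken with respect to length.

\begin{lemma}\label{deep}
If $\Sigma$ is not a horseshoe, then $\int_\Sigma d\ge R^{1/4}\LL$.
\end{lemma}

\begin{lemma}\label{second}
For each of the two coordinate vectors $v$ there are admissible sets $\Sigma_{v,s}$, defined for small $|s|$ and converging to $\Sigma$ in the Hausdorff metric as $s\to0$, and a smooth function $\Lambda_v(s)\ge\H(\Sigma_{v,s})$ with $\Lambda_v(0)=\LL$, such that
\[
\sum_v\Lambda_v''(0)\le-\frac1R\int_\Sigma d+O\Big(\frac{\LL}{R}\Big).
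\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{circle}]
If two continua intersect and their symmetric difference has diameter at most $\varepsilon$, then they are within Hausdorff distance $\varepsilon$. So a Hausdorff local minimizer $\Sigma$ is a local minimizer. It also satisfies $\Lambda_v''(0)\ge0$ for both $v$. By Lemmas~\ref{deep} and~\ref{second}, it is a horseshoe.

Its two segments have slope at most $\gamma:=\arccos(\rho/R)$, which is small. By Lemma~\ref{height}, each stops at distance $1$ from the point where its prolongation meets $M$, so it covers an arc of angular size $\gamma$. The circular part of $\Sigma$ therefore has angular size at least $2\pi-2\gamma$. Equality holds, because otherwise rotating one segment slightly backwards would shorten $\Sigma$. Thus $\Sigma$ is unique up to rotation. A minimizer exists and is a Hausdorff local minimizer, so $\Sigma$ is a minimizer.
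\end{proof}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{basic}]
(i) Otherwise some disc contains $N$ but not $\Sigma$. Near a point of $\Sigma$ farthest from its centre, a line missing $N$ cuts off a part of $\Sigma$ of arbitrarily small diameter. Projecting this part onto the line shortens $\Sigma$, keeps it connected, and increases no distance to a point of $M$.

(ii) The set $q_S$ is the union of the interiors of the arcs $I(x)$, $x\in S$, so it is open and connected. If $[xQ]$ is a right string, then $q_S$ contains a left neighbourhood of $Q$ but not $Q$. So $q_S$ is an arc with right end $Q$, and $Q$ determines $x$ by the definition of a string.

(iii) Let $x\in\Sigma$ lie in the collar. We first prove the following for small $\varepsilon$.
\begin{itemize}
\item[$(*)$] If a nonempty set $Z\subset\overline{B_\varepsilon(x)}$ meets $\overline{B_1(Q)}$ for every string $[xQ]$, then $(\Sigma\setminus B_\varepsilon(x))\cup Z$ covers $M$.
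\end{itemize}
Only points near the ends of $I(x)$ need attention. Consider $Q=Q^+(x)$. If $B_1(Q)$ meets $\Sigma$, then a fixed point of $\Sigma\setminus\{x\}$ covers a neighbourhood of $Q$. If not, then $\Sigma\cap B_\varepsilon(x)$ covers no points just to the right of $Q$, so these are covered by the rest of $\Sigma$. The points just to the left of $Q$, and $Q$ itself, are covered by $Z$ if $[xQ]$ is a string, and by another point $x'$ with $Q^+(x')=Q$ if it is not. This proves $(*)$.

If $x$ has no string, take for $Z$ a point of $\Sigma\cap\partial B_\varepsilon(x)$. This shows that $x$ is not energetic. By (ii) the energetic points of the collar are isolated, so all branches there are straight, and leaves and corners have strings. The inequality $\sk wu\le0$ holds because $B_1(Q)$ misses $\Sigma$.

Suppose that $x$ has two strings. If $x$ is a corner, the cone $\{w:\sk w{u^\pm}\le0\}$ contains two non-opposite directions at an angle of at least $2\pi/3$. Hence the angle between $u^+$ and $u^-$ is at most $\pi/3$. If $x$ is a leaf, replace the last piece of length $s$ of its branch by the shortest segments from $x-sf$ to the discs $\overline{B_1(Q^\pm(x))}$. By $(*)$ the result is admissible, and the length changes by $s(\sk f{u^++u^-}-1)+O(s^2)$. Hence $|u^++u^-|\ge1$, and the angle is at most $2\pi/3$.

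Finally, let $\sk hu>0$ for all strings at $x$. By $(*)$ we may move $x$ to $x+sh$ for small $s>0$, keeping $\Sigma\cap\partial B_\varepsilon(x)$ fixed. The length changes by $s\sk fh+o(s)$, so $\sk fh\ge0$. The strings are not opposite, and duality of cones shows that $f$ lies in the cone they span.

(iv) Let $x\in M_1$ be energetic. Points near $x$ cover only points near $p(x)$, so $B_1(p(x))$ misses $\Sigma$. In particular $x$ is not a Steiner point. The part of $M$ not covered by $\Sigma\setminus B_\varepsilon(x)$ is open and nonempty, so $x$ is a limit of other points of $\Sigma$ with $d\le1$. These lie between $M_1$ and $B_1(p(x))$. Hence some branch at $x$ is tangent to $M_1$. Let $E$ be its first point at distance $\varepsilon$ from $x$; then $d(E)=1+o(\varepsilon)$.

Since $\Sigma$ misses $B_1(p(x))$, we have $d\ge1-O(\varepsilon^2)$ on $\Sigma\cap B_\varepsilon(x)$. So this set covers only points within $O(\varepsilon)$ of $p(E)$. All of them are covered by the point $E'$ of depth $1-C'\varepsilon^2$ on the normal through $E$, if the constant $C'$ is large. Note that $|EE'|=o(\varepsilon)$.

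If $x$ is a leaf, replace the piece from $x$ to $E$ by $[EE']$. If $x$ is a corner, let $F$ be the first point of the other branch at distance $\varepsilon$, and replace the piece from $F$ to $E$ by $[FE]\cup[EE']$. Both changes shorten $\Sigma$ for small $\varepsilon$.

(v) A loop would contain a point with two branches that is either non-energetic or an energetic point of $M_1$. Remove a short piece around this point, and in the second case add $[EE']$ as above. This shortens $\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{height}]
By \eqref{u}, a string at depth less than $1/3$ has slope between $-O(1/R)$ and $\pi/9$. A right and a left string of this kind form an angle larger than $2\pi/3$. So a leaf or a corner at such depth has one string, and $f$ is a positive multiple of its direction.

Suppose that there are corners or Steiner points of depth less than $1/3$, and let $V$ be one of least depth. Then $V$ has an edge of slope at least $\pi/6$. This holds for every Steiner point. For a corner it holds because the edges lie on both sides of the string and make with it equal angles in $(\pi/2,2\pi/3]$. By the choice of $V$, this edge ends at a leaf of depth less than $1/3$. The string of that leaf prolongs the edge, so its slope is at least $\pi/6$, a contradiction.

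At depth at least $1/3$ the strings satisfy $\sk un\ge1/4$. Hence $\sk fn\ge|f|/4>0$ by Lemma~\ref{basic}(iii). Now take a leaf of depth less than $1/3$. The other end of its edge has depth at least $1/3$, since $\Sigma$ is not a segment. Concavity of $d$ gives $\sk fn>0$. Moreover $d>0$, since the string prolongs the edge and lies in $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{descent}]
There are finitely many corners and Steiner points in $S$. Let $V$ be the deepest one. We claim that the ray along some edge issuing from $V$ meets $\Int N_1$. Every ray from the collar with slope at most $-1/4$ does so, which settles the case of a Steiner point.

Let $V$ be a corner with a string $[VQ]$ of direction $u$. As $d(V)\ge1/3$, the ray in the direction $-u$ meets $\Int N_1$. So does one of the two rays perpendicular to $u$, because it meets the inner normal at $Q$ at the depth $1/\sk u{n(Q)}\in(1,4)$. By convexity, so do all rays in the right angle between these two. The two edges at $V$ satisfy $\sk wu\le0$ and form an obtuse angle, so one of them lies in this right angle. The claim follows.

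Along the chosen ray the depth increases strictly until the ray crosses $M_1$, and it crosses non-tangentially. Before that, the edge cannot end at a leaf, since $\sk fn>0$ there. It cannot end at another vertex either, by the choice of $V$. This proves the first assertion.

Now let $\Sigma\cap\Int N_1=\emptyset$. A regular tripod centred on $M_1$ would enter $\Int N_1$, so there is none, and no edge meets $M_1$ non-tangentially. Thus $\Sigma$ has neither corners nor Steiner points. It is a simple curve whose two ends are energetic points of the collar. Each component of $\Sigma\setminus N_1$ is straight, and it contains a leaf because $N_1$ is convex. Hence $\Sigma$ is an arc of $M_1$ prolonged by two tangent segments.
\end{proof}

\subsection{Proof of the central Lemma}

\begin{proof}[Proof of Lemma~\ref{disc}]
Suppose first that all Steiner points of $N_1$ lie on $M_1$, and take one of them. One or two of its edges enter $\Int N_1$, and the sines of their angles with $M_1$ add up to at least $\sqrt3/2$. These edges cannot end in $\Int N_1$, so \eqref{chord} gives the claim.

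Otherwise a Steiner point lies in an open disc $D=B_\rho(O)\subset N_1$. The component of $\Sigma\cap D$ containing it cuts $D$ into convex regions. Take one whose closure contains $O$. It is bounded by an arc of $\partial D$ and a polygonal line in $\Sigma$ that turns $j$ times by $\pi/3$, where $1\le j\le5$. Let $\rho\cos\alpha_0,\dots,\rho\cos\alpha_j$, with $\alpha_i\in[0,\pi/2]$, be the distances from $O$ to the lines of its consecutive sides. Splitting each side, with signs, at the foot of the perpendicular from $O$, we find that its length is $\rho\lambda$, where
\[
\lambda=\sin\alpha_0+\sin\alpha_j+\frac1{\sqrt3}\sum_{i=1}^j(\cos\alpha_{i-1}+\cos\alpha_i).
\]
Consecutive lines meet inside $D$, and therefore $|\alpha_i-\alpha_{i-1}|\le\pi/3\le\alpha_i+\alpha_{i-1}$. If $j=1$, then
\[
\lambda=\frac4{\sqrt3}\sin\Big(\frac{\alpha_0+\alpha_1}2+\frac\pi6\Big)\cos\frac{\alpha_0-\alpha_1}2\ge\frac4{\sqrt3}\cdot\frac34=\sqrt3 .
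\]
If $j\ge2$, it suffices by symmetry to show that $\sin\alpha_0+(\cos\alpha_0+\cos\alpha_1)/\sqrt3\ge\sqrt3/2$. For $\alpha_0\le\pi/6$ we use $\alpha_1\le\alpha_0+\pi/3$, and the left side is at least $\sin(\alpha_0+\pi/3)\ge\sqrt3/2$. For $\alpha_0\ge\pi/6$ it is at least $\frac2{\sqrt3}\sin(\alpha_0+\pi/6)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{barrier}]
Suppose that both slopes are less than $\pi/3$. By concavity, the derivative of $d$ along the edge is less than $\sqrt3/2$ in absolute value. So $d\le1+\sqrt3R/2<R$ on the edge, and $n$ is defined there and is never parallel to the edge. Choose coordinates in which the edge is horizontal and a deepest point $P$ of it is the origin, with $n(P)=(0,1)$. Then $Q_0:=p(P)=(0,d(P))$, where $d(P)>1$. We show that $Q_0$ is not covered.

At the right end $V$ we have $n(V)=(\sin\alpha,\cos\alpha)$ with $0<\alpha<\pi/3$. We join $V$ to $M$ as follows.
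\begin{itemize}
\item If $V$ is a leaf, then $f=(1,0)$. By Lemma~\ref{basic}(iii), the direction of some string at $V$ has both coordinates nonnegative. Take this string.

\item If $V$ is a corner, its other edge has direction $(\cos\phi,\sin\phi)$ with $0<|\phi|\le\pi/3$. The inequality $0<\sk fn=\sin\alpha-\sin(\alpha+\phi)$ forces $\phi<0$. So the other edge goes downwards, and $f$ has positive second coordinate. Again take a string whose direction has both coordinates nonnegative.

\item If $V$ is a simple Steiner point, then $\alpha\ge3/R$. Hence $|PV|>1$, by the bound on the turning of $n$. One of the other edges goes downwards. The remaining edge $[VW]$ has direction $(1/2,\sqrt3/2)$ and ends at a leaf $W$. Take $[VW]$, followed by a string at $W$ whose direction has positive first coordinate.
\end{itemize}
Do the same at the left end. Together with the edge we obtain a simple polygonal line $\Gamma$, monotone in the first coordinate, with its ends on $M$ and its other points in $\Int N$. It divides $N$ into two parts, and the upper one contains $Q_0$. The set $\Sigma$ meets the strings only at their initial points, and all edges branching off $\Gamma$ go into the lower part. Being connected, $\Sigma$ misses the upper part.

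Let $z\in\Sigma$ cover $Q_0$. Then $[Q_0z]$ meets $\Gamma$. If it meets a string $[xQ]$, the triangle inequality gives
\[
|xQ_0|\le|xQ|+|zQ_0|-|zQ|\le1 .
\]
So in every case a point of $\Gamma\cap\Sigma$ covers $Q_0$. But the edge is at distance $d(P)>1$ from $Q_0$, and on the segments $[VW]$ the first coordinate exceeds $1$ in absolute value. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tripod}]
Let $V$ be the Steiner point and $S$ its component in $\Sigma\setminus N_1$. We use the following observation. An ascending edge in $S$ can be continued through Steiner points, along edges of slope at least $\pi/6$, until it reaches a leaf or a corner of $S$. The continuation has length at most $2$.

By symmetry assume that the left descending edge at $V$ has slope at most $-\pi/6$. Then the third edge $[VV']$ has inclination in $[\pi/2,\,2\pi/3-3/R]$ at $V$ and length less than $2$. Every other edge at $V'$ deviates from its direction by at most $\pi/3$, and so has inclination in $[\pi/7,\pi)$ at $V'$. Such an edge is ascending, and either it has length at most $3$ or it runs to the left.

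If $V'$ is a Steiner point, apply the observation to both of these edges. If $V'$ is a corner, apply it to the only one, and also take $V'$ itself. As there are no loops, we get two distinct points with strings, and their projections lie at most $O(1)$ to the right of $p(V)$ in $q_S$. By Lemma~\ref{basic}(ii), no other point of $S$ has a string, and one of the two has a right string. Hence
\begin{equation}\label{end}
\text{the right end of $q_S$ lies at most $O(1)$ to the right of $p(V)$.}
\end{equation}

A descending edge of $V$ cannot end at a leaf or a corner of $S$, which would be a third point with a string. Nor can it end at a Steiner point of $S$. Indeed, it would arrive there with slope greater than $-\pi/3$, so one of the next two edges would be ascending, and the observation would again give a third point with a string.

So both descending edges reach $M_1$. The left one does so within distance $O(1)$ because it is steep. The right one starts with slope in $[-\pi/6,0)$, so over any bounded length its projection moves to the right with speed at least $1/2$. Since $p(S)\subset q_S$, its length in $S$ is $O(1)$ by \eqref{end}.
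\end{proof}

\begin{proof}[Proof of Lemma~\ref{central}]
By Lemma~\ref{disc} we may assume that $N_1$ contains no Steiner point. Then an edge meeting $M_1$ non-tangentially crosses the whole of $N_1$. By \eqref{chord}, it suffices to find one or two edges meeting $M_1$ at angles $\theta_i$ with
\begin{equation}\label{goal}
\textstyle\sum_i\sin\theta_i\ge\sqrt3/2-O(1/R).
\end{equation}

Suppose that some upright Steiner point is not simple. By Lemma~\ref{tripod}, its descending edges meet $M_1$ at angles $\theta_i=\beta_i-O(1/R)$. As $\sin\beta_1+\sin\beta_2\ge\sin(\pi/3)$, we get \eqref{goal}. So assume that all upright Steiner points are simple.

Suppose that some Steiner point is not upright, and let $V$ be the deepest such point. It has an edge of slope at most $-\pi/3+3/R$. Follow this edge, continuing through corners. At a corner the slope decreases, because $\sk fn>0$. So in the collar the path has length at most $2$ and slope at most $-\pi/3+O(1/R)$. It cannot stop at a leaf, by Lemma~\ref{height}. It cannot arrive at a Steiner point either: that point would be deeper than $V$, hence simple, whereas its ascending edge would end at $V$ or at a corner. So the path reaches $M_1$, and \eqref{goal} holds.

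Finally, suppose that all Steiner points are simple. By Lemma~\ref{descent}, some edge meets $\Int N_1$. If it does so in length greater than $2R$, we are done. Otherwise Lemma~\ref{barrier} shows that it has slope at least $\pi/3$ at one end. It then meets $M_1$ at an angle of at least $\pi/3-O(1/R)$, and \eqref{goal} holds.
\end{proof}

\subsection{Verification of the example}

\begin{proof}[Proof of Lemma~\ref{exlem}]
\textsc{Geometry.} We have $Q=(1+1/\sqrt3,\,1)+O(1/R)$, so $|XQ|>1$ and $W$ lies between $X$ and $Q$. The ordinate of $V$ is $(1-\cos\chi)-R(1-\cos\omega)$, which is negative and $O(1/R)$. Hence $Y$ is well defined, $Y=X+O(1/R)$, and $X$, $Y$ are centres of regular tripods.

Put $e:=(\cos2\chi,-\sin2\chi)$, the clockwise tangent to $M_1$ at $T$. By \eqref{chi},
\[
\sk{V-O}{\nu(2\chi)}=R\cos(2\chi-\omega)-\cos\chi=\rho,\qquad
\sk{V-O}{e}=\sin\chi-R\sin(2\chi-\omega)<0 .
\]
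So $[VT]$ has direction $e$ and joins the first tail tangentially. The point $V$ is a corner, with force
\[
f=(1,0)-e=2\sin\chi\,(Q-V).
\]

The line $(YE)$ is at distance $R/2+O(1)$ from $O$. Therefore $|YE|=\sqrt3R+O(1)$, and $[YE]$ arrives at $E$ with slope $\pi/3+O(1/R)$. By \eqref{u}, the angle between $Q_1-E$ and $Q_2-E$ is $\pi/3+O(1/R)$, so $E$ is the point of $[YE]$ nearest to both $Q_1$ and $Q_2$. At bounded distance from $E$ the tails have depth $O(R^{-1/2})$, while $[YE]$ has depth at least $\sqrt3/2-O(1/R)$. Thus $\Sigma^*$ is a tree, and
\begin{equation}\label{pairs}
\Sigma^*\cap\overline{B_1(Q)}=\{W,V\},\qquad \Sigma^*\cap\overline{B_1(Q_i)}=\{E,E_i\},\quad i=1,2 .
\end{equation}
The two points of each pair lie on the boundary of the disc, on opposite sides of the normal to $M$ through its centre. For $V$ this is the inequality $\chi<\omega$.

Going clockwise, the arc from $Q$ to $Q_1$ is covered by the path from $V$ to $E_1$, the arc from $Q_1$ to $Q_2$ by $E$, and the arc from $Q_2$ to $Q$ by the path from $E_2$ to $W$. So $\Sigma^*$ is admissible. The straight part of each tail has length $\sqrt{2R-1}-1=\rho\arccos(\rho/R)+O(1)$, which gives the stated total length.

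\textsc{Local minimality.} By the Lebesgue number lemma, it suffices to show the following for each point $x$ of the plane and some $\varepsilon=\varepsilon(x)$: an admissible set $\Sigma'$ that coincides with $\Sigma^*$ outside $B:=B_\varepsilon(x)$ is not shorter than $\Sigma^*$. This is trivial for $x\notin\Sigma^*$. For $x\in\Sigma^*$ and small $\varepsilon$, each component of $\Sigma^*\setminus B$ meets $\overline B$ in one point. So $Z:=\Sigma'\cap\overline B$ is connected and contains $\Sigma^*\cap\partial B$. This settles the points near which $\Sigma^*$ is a regular tripod or a segment passing through $x$.

Let $x$ be one of $W,V,E,E_1,E_2$, and let $Q_x$ be, respectively, $Q,Q,Q_1,Q_1,Q_2$. The force $f$ at $x$ points to $Q_x$, and $|f|\le1$. By \eqref{pairs}, the interior points of $I(x)$ close to $Q_x$ are not covered by $\Sigma^*\setminus B$. So $Z$ contains a point $y\in\overline{B_1(Q_x)}$, and such a point satisfies $\sk{y-x}f\ge0$. The set $Z$ also contains the one or two points $F_i=x+\varepsilon w_i$ on the branches at $x$. A shortest network on at most three points is a star, so for some point $z$
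\[
\H(Z)\ge|zy|+\sum_i|zF_i|\ge\sk{y-z}f+\sum_i\sk{F_i-z}{w_i}=\sk{y-x}f+\sum_i\varepsilon\ge\H(\Sigma^*\cap\overline B).
\]
Here we used $f+\sum_i w_i=0$.

It remains to treat a point $x$ on one of the two closed arcs of $M_1$ in the tails. Minimizers are horseshoes \cite[Theorem~2.2]{CT}, so a suitably rotated minimizer $\Sigma_0$ coincides with $\Sigma^*$ in some disc $B_\delta(x)$. The only point of $\Sigma^*$ that covers $p(x)$ is $x$. So for $\varepsilon$ much smaller than $\delta$, no point of $M$ covered by $B$ is covered by $\Sigma^*\setminus B_\delta(x)$. Then $(\Sigma_0\setminus B)\cup Z$ is admissible, and $\H(Z)\ge\H(\Sigma_0\cap\overline B)=\H(\Sigma^*\cap\overline B)$.
\end{proof}

\subsection{The circle}
Now $M=\partial B_R(0)$, so $d(x)=R-|x|$ and $n(x)=x/|x|$. We denote by $\tau$ a unit tangent to $\Sigma$ and by $\alpha$ its slope.

\begin{lemma}\label{count}
The set $\Sigma$ consists of $O(R+\LL/R)$ edges and finitely many arcs of $M_1$. Moreover,
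\begin{equation}\label{maxwell}
\sum_{\text{leaves }W}\sk W{f_W}\le\LL,\qquad \int_\Sigma\frac{\sin^2\alpha}{(1+d)^2}\le\frac\LL R .
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be the number of leaves, so that there are $J-2$ Steiner points. Consider an edge meeting $M_1$ non-tangentially. Either it ends at a Steiner point, or it has length at least $R$ by Lemma~\ref{barrier} and \eqref{chord}. So there are at most $3J+\LL/R$ such edges. By Lemmas~\ref{descent} and~\ref{basic}(ii), there are at most four times as many corners. Every edge ends at a vertex, since it cannot be tangent to $M_1$ at both ends. So there are $O(J+\LL/R)$ edges, and the rest of $\Sigma$ consists of finitely many arcs of $M_1$.

For a $C^1$ vector field $Y$, integration by parts and Lemma~\ref{basic}(iv) give
\[
\int_\Sigma\sk{DY\,\tau}\tau=\sum_{\text{leaves and corners }V}\sk{Y(V)}{f_V}+\frac1\rho\int_{\Sigma\cap M_1}\sk Yn .
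\]
For $Y=x$ this is a form of Maxwell's formula (see~\cite{GP}). The left side is then $\LL$, and all terms on the right are nonnegative by Lemma~\ref{height}. This gives the first inequality in \eqref{maxwell}. Passing to $Y=x/(1+d)$ increases no term on the right, and
\[
\sk{DY\,\tau}\tau=\frac1{1+d}+\frac{|x|\sin^2\alpha}{(1+d)^2}\ge\frac{R\sin^2\alpha}{(1+d)^2}.
\]
This gives the second inequality.

It remains to bound $J$. A leaf of depth at least $1/3$ contributes at least $\rho/4$ to the sum in \eqref{maxwell}, so there are $O(\LL/R)$ of them. Every other leaf $W$ has an arc $I(W)$ of length greater than $1$, and no string ends in its interior. The ends of the right strings of these leaves are distinct, so they are more than $1$ apart along $M$. The same holds for left strings. Hence there are $O(R)$ such leaves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{deep}]
Suppose that $\int_\Sigma d<R^{1/4}\LL$. Then at least half of the length of $\Sigma$ lies in the annulus $\{d\le2R^{1/4}\}$. A line meets this annulus in length $O(R^{5/8})$. By Lemma~\ref{count},
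\[
\LL/2\le2\pi R+O(R^{5/8})\,(R+\LL/R).
\]
So $\LL=O(R^{13/8})$, and $\int_\Sigma d=O(R^{15/8})$.

On the other hand, Lemma~\ref{central} gives an edge of length $\ell\ge R/4$. At distance $s$ from one of its ends we have $d\ge(R^2-|x|^2)/(2R)\ge s(\ell-s)/(2R)$. So $\int_\Sigma d\ge\ell^3/(12R)\ge R^2/768$, a contradiction for large $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{second}]
\textsc{Step 1: a flow that preserves covering.} Put $c:=\sqrt{R^2-1}$ and
\[
\Pi(x):=\frac{2Rx}{c^2+|x|^2}.
\]
This is a diffeomorphism of $B_c(0)$ onto $B_{R/c}(0)$. For a unit vector $\zeta$,
\[
|x-R\zeta|\le1\iff\sk{\Pi(x)}\zeta\ge1 .
\]
Let $\Psi_s$ be the local flow of the equation $\dot\xi=v-\sk v\xi\,\xi$. It preserves the unit circle, and any two trajectories $\xi$, $\zeta$ satisfy
\[
\frac{\partial}{\partial s}\big(\sk\xi\zeta-1\big)=-\sk v{\xi+\zeta}\big(\sk\xi\zeta-1\big).
\]
For small $|s|$ the map $\Phi_s:=\Pi^{-1}\circ\Psi_s\circ\Pi$ is defined on $\{d\ge1/4\}$. For $Q\in M$ put $Q(s):=R\Psi_s(Q/R)$. We have shown that $\Phi_s(x)$ covers $Q(s)$ if and only if $x$ covers $Q$.

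\textsc{Step 2: the competitors.} Let $\Sigma^\circ:=\Sigma\cap\{d\ge1/4\}$. By Lemma~\ref{height} and the concavity of $d$, the tree $\Sigma$ is obtained from $\Sigma^\circ$ by attaching finitely many ascending segments $[yW]$, which we call \emph{tips}. Here $d(y)=1/4$, and $W$ is a leaf whose string $[WQ]$ prolongs $[yW]$.

Define $\Sigma_{v,s}$ as $\Phi_s(\Sigma^\circ)$ together with one new segment for each tip. The new segment starts at $y(s):=\Phi_s(y)$, is aimed at $Q(s)$, and stops at distance $1$ from $Q(s)$. The set $\Sigma_{v,s}$ is connected and tends to $\Sigma$. Its length is at most
\[
\Lambda_v(s):=\int_{\Sigma^\circ}|D\Phi_s\,\tau|+\sum_{\text{tips}}\big(|Q(s)-y(s)|-1\big),
\]
and $\Lambda_v(0)=\LL$.

To check that it covers $M$, consider a tip running, say, to the right. By \eqref{u}, its direction and $u^-(y)$ both have slope in $(0,\pi/9)$ at $y$, so they form an obtuse angle. Hence the tip covers exactly the short arc from $Q^-(y)$ to $Q$. The new segment covers an arc close to this one and containing the images of both ends. So it covers the image of the whole arc. Together with Step~1 this shows that $\Sigma_{v,s}$ is admissible.

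\textsc{Step 3: the contribution of $\Sigma^\circ$.} Use polar coordinates $(t,\varphi)$, with $\varphi$ measured from $v$, and put $h(t):=2Rt/(c^2+t^2)$. The flow $\Phi_s$ is given by $\dot t=a\cos\varphi$ and $t\dot\varphi=-b\sin\varphi$, where
\[
a=\frac{1-h^2}{h'}=\frac{c^2-t^2}{2R}-k,\qquad b=\frac th=\frac{c^2+t^2}{2R},\qquad k:=\frac{2t^2}{R(c^2-t^2)} .
\]
Let $X_v$ be its velocity field. Summation over $v$ means summation over two values of $\varphi$ that differ by $\pi/2$. The angular parts of the accelerations are multiples of $\sin\varphi\cos\varphi$ and cancel. So $\sum_v\partial_s^2\Phi_s|_{s=0}=z(t)\,n$, where
\[
z=aa'+\frac{b(a-b)}t=-t+z_1,\qquad z_1:=-\frac t{R^2}+kk'-\frac{bk}t .
\]
The component of $DX_v\,\tau$ orthogonal to $\tau$ is, up to sign,
\[
\sin\varphi\,\Big(b'\sin^2\alpha+\frac{b-a}t\cos^2\alpha\Big)+\cos\varphi\,\sin\alpha\cos\alpha\,\Big(a'+\frac{b-a}t\Big).
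\]
Here $b'=t/R$, $(b-a)/t=t/R+k/t$ and $a'=-t/R-k'$. Therefore
\[
\sum_v\partial_s^2|D\Phi_s\,\tau|\Big|_{s=0}
=\Big(\frac tR+\frac kt\cos^2\alpha\Big)^2+\Big(k'-\frac kt\Big)^2\sin^2\alpha\cos^2\alpha+z'\sin^2\alpha+\frac zt\cos^2\alpha .
\]
For $d=R-t\ge1/4$ we have $c^2-t^2\ge Rd/2$, whence
\[
\frac kt=O\Big(\frac t{R^2d}\Big),\qquad\Big(\frac kt\Big)'=O\Big(\frac1{Rd^2}\Big),\qquad k'=O(d^{-2}),\qquad k''=O(d^{-3}).
\]
It follows that $z_1/t=O(1/R)$ and $z_1'=O(d^{-2})$. So the sum above equals
\[
\frac{t^2}{R^2}-1+O\Big(\frac1R+\frac{\sin^2\alpha}{d^2}\Big).
\]
Since $t^2/R^2-1\le-d/R$, the second inequality in \eqref{maxwell} shows that $\Sigma^\circ$ contributes to $\sum_v\Lambda_v''(0)$ at most
\[
-\frac1R\int_{\Sigma^\circ}d+O\Big(\frac\LL R\Big)=-\frac1R\int_\Sigma d+O\Big(\frac\LL R\Big).
\]

\textsc{Step 4: the contribution of the tips.} Fix a tip and write $Q-y=\ell e$ with $|e|=1$ and $\ell>1$. Put $n=n(y)$ and $t=R-1/4$, so that $k$ and $z_1$ are $O(1)$. We have $\sk ye>0$ and $\ell^2+2\ell\sk ye=R^2-t^2=R/2-1/16$. Hence
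\begin{equation}\label{tip}
\ell^2\le R,\qquad\sk ne=O(1/\ell),\qquad\sk We=\sk ye+\ell-1\ge\frac R{6\ell}.
\end{equation}
Identify the plane with $\mathbb C$, so that $v\in\{1,i\}$. At $s=0$,
\begin{equation}\label{tip2}
\sum_v\partial_s^2|Q(s)-y(s)|=\frac1\ell\sum_v\sk{\dot Q-\dot y}{ie}^2+\Big\langle\sum_v(\ddot Q-\ddot y),e\Big\rangle .
\end{equation}
As $\sum_v\ddot Q=-Q$ and $\sum_v\ddot y=-y+z_1n$, the last term is $-\ell+O(1/\ell)$. Further,
\[
\dot Q=\frac{R^2v-\bar vQ^2}{2R},\qquad \dot y=\frac{c^2v-\bar vy^2}{2R}-k\operatorname{Re}(\bar vn)\,n .
\]
Put $m:=(Q+y)/(2R)$ and $\kappa:=k\sk n{ie}=O(1)$. Then $|m|\le1$, $\operatorname{Im}(m\bar n)=O(\ell/R)$, and
\[
\sk{\dot Q-\dot y}{ie}=-\ell\operatorname{Im}(\bar vm)+\kappa\operatorname{Re}(\bar vn)+O(1/R).
\]
The sum of the squares over $v$ is $\ell^2|m|^2-2\ell\kappa\operatorname{Im}(m\bar n)+O(1)$, which is at most $\ell^2+O(1)$ by \eqref{tip}. So \eqref{tip2} is at most $O(1/\ell)$.

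Finally, $e$ is the force at $W$. By \eqref{tip} and \eqref{maxwell}, the sum of $1/\ell$ over all tips is at most $6\LL/R$. So the tips contribute at most $O(\LL/R)$, which completes the proof.
\end{proof}

\end{document}
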